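# A Sharp Loan-Size Certificate for Unique Equilibria in Networked Microfinance Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

Irfan and Ortiz proved that their networked microfinance market has an equilibrium when the diversification parameter satisfies $\lambda(2+\log T_{\max})\le 1$, where $T_{\max}$ is the largest lender's total supply. For the general model, they left uniqueness open and gave no running-time bound. We show that an equilibrium exists for every $\lambda\ge0$. For $\lambda>0$, suppose that *some* equilibrium satisfies
$$\lambda\,(1+\tau^*+\log x^*_{\max})\le 1,$$
where $x^*_{\max}$ is its largest *single loan* and $\tau^*\approx0.4027$ is an explicit constant. We prove that it is then the only equilibrium, however large the supplies are. Decentralized rate adjustment with diminishing steps converges to it from every start, and it can be approximated within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. The hypothesis holds in every market with $\lambda>0$ covered by the earlier theorem. The uniqueness statement is false if $\tau^*$ is replaced by any smaller constant.

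## 1 Introduction

A microfinance institution (MFI) may lend a great deal of money while lending little in any one place. In the Bangladesh data of Irfan and Ortiz [10], seven lenders serve 464 regions. A regulator who wants to predict the effect of closing or subsidizing one of them needs a model whose predictions are well defined at this scale.

The model of [10, 11] treats MFIs and villages as the two sides of a networked market. Its main theorem [10, Theorem 4.4] constructs an equilibrium under the assumption
$$\lambda\,(2+\log T_{\max})\le 1. \tag{1}$$
This leaves three difficulties. Condition (1) forces $\lambda$ toward zero as the lenders grow. Multiple equilibria are not ruled out [10, Appendix E.1]. Finally, the construction has no bound on its running time.

We remove (1) from the existence theorem (Theorem 3.3). Our main result is that an equilibrium whose individual loans are small enough is the only equilibrium (Theorem 3.7). Such an equilibrium attracts a decentralized process (Theorem 4.1) and can be approximated in polynomial time (Theorem 4.3). We determine the exact loan size up to which the uniqueness conclusion holds (Theorem 5.1), and we close with consequences for interventions. The longer proofs are sketched in the text and given in full in the Appendix.

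## 2 Uniqueness in Market Settings

The usual routes to uniqueness need information about all candidate equilibria. Ours needs information about only one.

**Review of Literature.** Toda and Walsh [16] survey uniqueness conditions. For separable utilities, gross substitutability follows when the curvature $-xf''(x)/f'(x)$ is at most 1 [9]. Condition (1) is exactly this bound on $(0,T_{\max}]$.

The closest general result is the criterion of Mitjushin and Polterovich [13], found independently by Milleron (see also [15]). It says that curvature below 4 implies the law of demand. Applied to the present model, it gives uniqueness when $\lambda(5/4+\log T_{\max})<1$. The supply $T_{\max}$ appears because the curvature must be controlled at both of the equilibria being compared. Index arguments [5] likewise need a condition at every equilibrium.

We place no restriction on the rival equilibrium. At the rival rates, villages may be satiated and may violate the law of demand. Our constant is larger than $5/4$, so neither condition contains the other. Ours is the weaker requirement whenever $x^*_{\max}\le0.85\,T_{\max}$, and it allows unbounded supplies at a fixed $\lambda$. The new ingredients are an inequality that weights rate increases and decreases differently, and a construction showing that it gives the exact threshold.

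The remaining tools are established ones. Section 3.1 adapts the Eisenberg–Gale program [6]. The convergence proof follows the Lyapunov method of Arrow, Block and Hurwicz [2]. Variational inequalities have been used for Fisher markets and general equilibrium [4, 7], and ellipsoid methods for them appear in [12, 14, 1]. Our algorithm combines these methods with the Mitjushin–Polterovich calculation.

## 3 The Model of Microfinance Markets

We keep the notation of [10]. There are $n$ MFIs and $m$ villages. MFI $i$ has supply $T_i>0$ and serves a nonempty set $V_i$ of villages. Village $j$ has endowment $d_j>0$, revenue rate $e_j\ge1$, and a nonempty set $B_j$ of MFIs. Logarithms are natural. Given interest rates $\mathbf r$, write $\rho_{j,i}=1+r_i-e_j$ for the net cost of a unit loan.

*Village side.* With $f(x)=x-\lambda x\log x$ and $f(0)=0$, village $j$ solves
$$\max_{\mathbf x_j\ge0}\ \sum_{i\in B_j}f(x_{j,i})\quad\text{subject to}\quad\sum_{i\in B_j}\rho_{j,i}x_{j,i}\le d_j. \tag{$P_V$}$$

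*MFI side.* MFI $i$ requires
$$r_i\ge0,\qquad \sum_{j\in V_i}x_{j,i}\le T_i,\qquad r_i\Big(T_i-\sum_{j\in V_i}x_{j,i}\Big)=0. \tag{$P_M$}$$

An *equilibrium* is a pair $(\mathbf x,\mathbf r)$ satisfying both sides. We write $y_j=\sum_i x_{j,i}$ and $W=e_{\max}\sum_iT_i+\sum_jd_j$. In statements about running time, the data are rationals given in binary.

### 3.1 Special Case: No Diversification

For $\lambda=0$, uniqueness of the rates and polynomial-time computation were shown in [10, Corollary 3.6] for identical villages. A linear term in the objective accommodates different villages.

**Theorem 3.1.** *If $\lambda=0$, an equilibrium exists and its interest rates are unique. They can be approximated within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* A bundle solves $(P_V)$ exactly when $y_j>0$ and $r_i\ge e_j-1+d_j/y_j$ for all $i\in B_j$, with equality wherever $x_{j,i}>0$. Equilibrium rates are therefore positive, and all markets clear. These are the KKT conditions, with multipliers $\mathbf r$, of
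$$\max_{\mathbf x\ge0}\ \sum_j\big((e_j-1)y_j+d_j\log y_j\big)\quad\text{subject to}\quad\sum_{j\in V_i}x_{j,i}=T_i\ \text{ for all } i.$$
A maximizer exists, and strict concavity determines $\mathbf y$. It therefore determines $r_i=\max_{j\in V_i}(e_j-1+d_j/y_j)$.

Summing the budgets gives $\sum_ir_iT_i\le W$, so we may add the constraints $y_j\ge d_jT_{\min}/W$. The objective is then Lipschitz and strongly concave in $\mathbf y$, with constants of polynomial bit length. The ellipsoid method [8] approximates $\mathbf y$, and hence $\mathbf r$, in the stated time. $\square$

### 3.2 Equilibrium Properties of the General Case

From now on $\lambda>0$. The function $f$ is maximized at the *satiation level*
$$K=\exp(1/\lambda-1),\qquad\text{and}\qquad f'(x)=\lambda\log(K/x).$$
We first extend the best-response formula of [10, Lemma 4.1] to arbitrary rates.

**Property 3.2.** *For every $\mathbf r\in\mathbb R^n$, program $(P_V)$ has a unique solution $\mathbf x_j(\mathbf r)$. It is bounded and continuous in $\mathbf r$. A feasible bundle is this solution if and only if*
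$$x_{j,i}=K\exp(-\beta_j\rho_{j,i})\qquad(i\in B_j) \tag{2}$$
*for some $\beta_j\ge0$, with the budget tight if $\beta_j>0$.*

*Proof.* The function $f$ is strictly concave, bounded above, and tends to $-\infty$. Hence the bundles with nonnegative objective value form a compact convex set that does not depend on $\mathbf r$. This set contains the zero bundle, which satisfies the budget strictly. Existence, uniqueness and boundedness follow, and Berge's maximum theorem [3] gives continuity. Slater's condition gives (2), with Lagrange multiplier $\lambda\beta_j$. $\square$

Let $Z_i(\mathbf r)=\sum_{j\in V_i}x_{j,i}(\mathbf r)-T_i$ be the excess demand for MFI $i$.

**Theorem 3.3.** *For every $\lambda>0$, an equilibrium exists.*

*Proof.* Let $C$ bound all demands. For $\mathbf r\ge0$, the budget gives $\rho_{j,i}x_{j,i}\le d_j+n(e_j-1)C$. So for all large $\bar r$, we have $Z_i(\mathbf r)<0$ whenever $\mathbf r\ge0$ and $r_i=\bar r$. By Brouwer's theorem, the map sending $\mathbf r$ to the projection of $\mathbf r+Z(\mathbf r)$ onto $[0,\bar r]^n$ has a fixed point. At that point $r_i<\bar r$ and $Z_i\le0$, with equality if $r_i>0$. $\square$

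Let $\tau^*\approx0.4027$ be the positive solution of
$$\tau\Big(1+\sqrt{1-\exp(-\tau)}\Big)^2=1, \tag{3}$$
and put $\kappa^*=1-\exp(-\tau^*)$. The left side of (3) is increasing and is about $0.991$ at $\tau=2/5$. Thus $\tau^*$ is unique and exceeds $2/5$.

**Definition 3.4.** An equilibrium $(\mathbf x^*,\mathbf r^*)$ is a *small-loan equilibrium* if every $x^*_{j,i}$ is at most $K\exp(-\tau^*)\approx0.668K$. Equivalently, $\lambda(1+\tau^*+\log x^*_{\max})\le1$.

At such an equilibrium, (2) forces $\beta_j>0$ and $\rho_{j,i}>0$. Hence all rates are positive, all budgets are tight, and all markets clear.

The next property gives two sufficient conditions on the input.

**Property 3.5.** *There is an equilibrium with all loans at most $K\exp(-1)$, and hence a small-loan equilibrium, if either of the following holds.*

*(a) Condition (1).*

*(b) With $P=\max_j\big(e_j-1+d_j\exp(2-1/\lambda)\big)$, every MFI satisfies*
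$$T_i\le\sum_{j\in V_i}\frac{d_j}{|B_j|\,(1+P-e_j)}.$$

*Proof.* In case (a), every equilibrium has $x_{j,i}\le T_{\max}\le K\exp(-1)$.

In case (b), consider rates that are all at least $P$. Then $x_{j,i}\le d_j/\rho_{j,i}\le K\exp(-1)$, so $t_{j,i}=\beta_j\rho_{j,i}\ge1$ and the budgets are tight. Village $j$ spends $(K/\beta_j)\,t_{j,i}\exp(-t_{j,i})$ on MFI $i$, which is decreasing in $t_{j,i}\ge1$. If $r_i=P$, the village therefore spends at least $d_j/|B_j|$ on $i$, and so $Z_i\ge0$. The fixed-point argument of Theorem 3.3, applied on $[P,\bar r]^n$, now gives $Z=0$. $\square$

When all villages have the same $d_j$ and $e_j$, condition (b) reads $T_i\le\exp(1/\lambda-2)\sum_{j\in V_i}1/|B_j|$. Thus an MFI's supply may grow linearly with its number of branches, provided the number of MFIs per village is bounded.

### 3.3 An Asymmetric Law of Demand

For $\kappa\ge0$, define $\varphi_\kappa(s)=s$ for $s\le0$ and $\varphi_\kappa(s)=\kappa s$ for $s>0$.

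**Lemma 3.6. (Asymmetric Law of Demand)** *Suppose that $\tau>0$ and*
$$0\le\kappa\le1-\exp(-\tau),\qquad \tau(1+\sqrt\kappa)^2\ge1. \tag{4}$$
*Suppose that $x_{j,i}(\mathbf r)\le K\exp(-\tau)$ for all $i\in B_j$. Then for every $\mathbf r'\in\mathbb R^n$,*
$$\sum_{i\in B_j}\varphi_\kappa(r_i'-r_i)\,\big(x_{j,i}(\mathbf r')-x_{j,i}(\mathbf r)\big)\le0.$$
*The inequality is strict if $\varphi_\kappa(r'_i-r_i)\ne0$ for some $i\in B_j$.*

*Proof Sketch.* Let $\beta,\beta'$ be the village's multipliers at the two rate vectors. Combining the claim with $\varphi_\kappa(1-\beta'/\beta)$ times the budget constraint reduces it to one scalar inequality per MFI. The complete proof is in Appendix A.1. $\square$

The two conditions in (4) bound $\kappa$ from opposite sides. They can both be met exactly when $\tau\ge\tau^*$.

**Theorem 3.7.** *Let $\lambda>0$. If a market has a small-loan equilibrium $(\mathbf x^*,\mathbf r^*)$, then it has no other equilibrium.*

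*Proof.* Apply Lemma 3.6 with $(\tau^*,\kappa^*)$ and sum over the villages. Since $Z(\mathbf r^*)=0$ and $\kappa^*>0$,
$$\Gamma(\mathbf r):=-\sum_i\varphi_{\kappa^*}(r_i-r_i^*)\,Z_i(\mathbf r)>0\qquad\text{for all }\mathbf r\ne\mathbf r^*. \tag{5}$$
At any equilibrium, each MFI has either $Z_i=0$, or $Z_i<0$ and $r_i=0<r_i^*$. So $\Gamma(\mathbf r)\le0$, which forces $\mathbf r=\mathbf r^*$. The allocation is then determined by Property 3.2. $\square$

## 4 Computational Scheme

### 4.1 Decentralized Rate Adjustment

In the following process, each MFI observes only the demand for its own loans.

**Theorem 4.1.** *Suppose that $\lambda>0$ and a small-loan equilibrium exists. Let $\eta_k>0$ satisfy $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. From every $\mathbf r^0\ge0$, the iterates*
$$r_i^{k+1}=\max\{0,\ r_i^k+\eta_kZ_i(\mathbf r^k)\}$$
*converge to the equilibrium rates $\mathbf r^*$.*

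*Proof.* Put $\Phi(\mathbf r)=\sum_i\int_0^{r_i-r_i^*}\varphi_{\kappa^*}(s)\,ds$. This function has a 1-Lipschitz gradient and is at least $\frac{\kappa^*}{2}\|\mathbf r-\mathbf r^*\|^2$. Raising a negative coordinate to zero does not increase it. Hence
$$\Phi(\mathbf r^{k+1})\le\Phi(\mathbf r^k)-\eta_k\Gamma(\mathbf r^k)+\tfrac12\eta_k^2\sup\|Z\|^2.$$
It follows that $\Phi(\mathbf r^k)$ converges, the iterates are bounded, and $\sum_k\eta_k\Gamma(\mathbf r^k)<\infty$. So $\Gamma\to0$ along a convergent subsequence. By continuity and (5), its limit is $\mathbf r^*$. Therefore $\Phi(\mathbf r^k)\to0$. $\square$

### 4.2 Computing the Equilibrium in Polynomial Time

For a polynomial bound we work with allocations, where a bound on loan size is a linear constraint.

Let $\ell$ be the least nonnegative integer with $2^\ell\ge T_{\max}$. If $1/\lambda\ge\ell+2$, set $U=T_{\max}$. Otherwise $\exp(-1)<K<\exp(\ell+1)$, and we compute in polynomial time a rational $U$ between $K\exp(-2/5)$ and $K\exp(-1/3)$. In both cases $U\le K\exp(-1/3)$, and every small-loan equilibrium allocation lies in
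$$X=\Big\{\mathbf x:\ 0\le x_{j,i}\le U,\ \ \sum_{j\in V_i}x_{j,i}=T_i\ \text{ for all } i\Big\}.$$
If $X$ is empty, there is no small-loan equilibrium. Otherwise, for positive $\mathbf x\in X$, define
$$S_j(\mathbf x)=\sum_{i\in B_j}x_{j,i}f'(x_{j,i}),\qquad F_{j,i}(\mathbf x)=e_j-1+\frac{d_jf'(x_{j,i})}{S_j(\mathbf x)}.$$
By (2), village $j$ demands $\mathbf x_j$ if and only if $r_i=F_{j,i}(\mathbf x)$ for all $i\in B_j$. The corresponding multiplier is $\beta_j=S_j/(\lambda d_j)$.

**Lemma 4.2.** *If $X\neq\emptyset$, there is a unique positive $\hat{\mathbf x}\in X$ with $F(\hat{\mathbf x})\cdot(\mathbf z-\hat{\mathbf x})\le0$ for all $\mathbf z\in X$. A small-loan equilibrium exists if and only if $\max\hat x_{j,i}\le K\exp(-\tau^*)$. Its allocation is then $\hat{\mathbf x}$.*

**Theorem 4.3.** *Let $\lambda>0$ and $X\ne\emptyset$. The point $\hat{\mathbf x}$ can be approximated within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. If a small-loan equilibrium exists, both its allocation and its rates can be approximated within $\epsilon$ in this time.*

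*Proof Sketch.* The map $-F$ is strongly monotone on the positive points of $X$. We shrink $X$ slightly to avoid the singularity at zero loans, bound the resulting error, and apply the ellipsoid method. Appendix A.2 proves both statements. $\square$

The algorithm does not need to know whether a small-loan equilibrium exists. By Lemma 4.2, its output tests this hypothesis, unless the largest coordinate of $\hat{\mathbf x}$ is within $O(\epsilon)$ of the threshold.

## 5 Tightness of the Threshold

**Theorem 5.1.** *For every $\lambda>0$ and every $0<\tau<\tau^*$, there is a market with two distinct equilibria, one of which has all loans at most $K\exp(-\tau)$. Both equilibria have positive rates and clear all markets.*

*Proof Sketch.* Each condition in (4) corresponds to a kind of village. In the first kind, a cheap loan becomes dearer and crowds out other loans, even though their rates fall. In the second kind, some loans become profitable enough to finance others whose rates rise. Below $\tau^*$, the two effects can sustain each other around a cycle of three groups of MFIs. The complete proof is in Appendix A.3. $\square$

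In the second equilibrium of this construction, some villages are satiated and face a negative net cost. The model permits this, and Theorem 3.7 excludes such rivals along with all others. We do not claim that $\tau^*$ remains optimal if these rivals are forbidden by definition.

## 6 Policy Implications

An intervention may take a market outside the small-loan range. Since Lemma 3.6 restricts only one of the two rate vectors, it still determines the direction of some effects.

**Corollary 6.1.** *Let $\lambda>0$ and let $(\mathbf x^*,\mathbf r^*)$ be a small-loan equilibrium. Let $\mathbf r'$ be the rates at any equilibrium after an intervention.*

*(a) If the intervention only increases (decreases) the supply of MFI $i$, then $r_i'<r_i^*$ (respectively, $r_i'>r_i^*$).*

*(b) Suppose also that $x^*_{\max}\le K\exp(-1)$. If the intervention only reduces supplies or closes MFIs, leaving each village at least one MFI, then no remaining MFI's rate falls.*

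*Proof.* Let $T'_i$ be the new supplies. New demand differs from $T_i'$ only when it is smaller and $r_i'=0<r_i^*$. Summing Lemma 3.6 over the villages therefore gives
$$\sum_i\varphi_\kappa(r_i'-r_i^*)(T_i'-T_i)\le0, \tag{6}$$
strictly if some $\varphi_\kappa(r_i'-r_i^*)\ne0$.

For (a), use $(\tau^*,\kappa^*)$. The old rates no longer clear market $i$, so $\mathbf r'\ne\mathbf r^*$ and (6) is strict.

For (b), use $(\tau,\kappa)=(1,0)$. The end of Appendix A.1 shows that (6) then also holds after closures, with the sum taken over the remaining MFIs. Every term of (6) is nonnegative, so the inequality cannot be strict. Hence $r_i'\ge r_i^*$ for all remaining $i$. $\square$

Part (b) establishes, under its hypothesis, the direction of the effect that [10] observed numerically when government-owned MFIs were removed.

# Appendix A: Complete Proofs

## A.1 The Asymmetric Law of Demand

*Proof of Lemma 3.6.* Drop the index $j$, write $\varphi=\varphi_\kappa$, and use primes for quantities at $\mathbf r'$. By (2), $t_i:=\beta\rho_i\ge\tau$. Thus $\beta>0$, $\rho_i>0$, and $\sum_i\rho_ix_i=d$. Define
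$$v=1-\beta'/\beta\le1,\qquad R_i=\rho_i'/\rho_i,\qquad s_i=1-(1-v)R_i.$$
Then $E_i:=x_i'/x_i=\exp(t_is_i)$. We claim that
$$G_i:=-\varphi(R_i-1)(E_i-1)+\varphi(v)(R_iE_i-1)\ge0, \tag{7}$$
strictly if $\varphi(R_i-1)\ne0$.

The claim implies the lemma. Indeed, $\varphi$ is positively homogeneous, so
$$\sum_i\rho_ix_iG_i=-\sum_i\varphi(r_i'-r_i)(x_i'-x_i)+\varphi(v)\Big(\sum_i\rho_i'x_i'-d\Big). \tag{8}$$
If $v>0$, the last term is nonpositive by feasibility. If $v\le0$, then $\beta'>0$, the new budget is tight, and the last term vanishes.

To prove (7), drop the index $i$. There are four cases.

*Case 1: $(R-1)v\ge0$.* Here $\varphi$ multiplies both $R-1$ and $v$ by a common slope $c\in\{\kappa,1\}$. Therefore
$$G=c\big[(1-R)(E-1)+v(RE-1)\big]=c\big[s(E-1)+v(R-1)\big].$$
Both terms in the last bracket are nonnegative. If $\varphi(R-1)\ne0$, then $c>0$ and $R\ne1$. In that event the second term is positive when $v\ne0$, and the first is positive when $v=0$.

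*Case 2: $R>1$ and $v<0$.* Put $b=R-1$ and $u=-v$. Then $s=-(b+uR)$, so $1/E-1>\tau(b+u)$. Hence
$$\frac GE=(\kappa b+u)\Big(\frac1E-1\Big)-ub>\tau(\kappa b+u)(b+u)-ub.$$
Since $\kappa b^2+u^2\ge2\sqrt\kappa\,bu$, the right side is at least $\big(\tau(1+\sqrt\kappa)^2-1\big)ub\ge0$.

In the remaining cases $R<1$ and $v>0$. Put $a=1-R>0$, so that
$$G=a(E-1)+\kappa v(RE-1)=(a+\kappa vR)(E-1)-\kappa va.$$

*Case 3: $0\le R<1$ and $v>0$.* We have $s=a+vR\ge v$. Also $\kappa\le1-\exp(-\tau)\le\tau$. Thus $E-1>\tau v\ge\kappa v$, and $G\ge a(E-1-\kappa v)>0$.

*Case 4: $R<0$ and $v>0$.* Now $s\ge1$, so $E\ge\exp(\tau)$ and $E-1\ge\kappa E\ge\kappa vE$. Hence
$$G\ge\kappa v(aE+RE-1)=\kappa v(E-1),$$
which is positive if $\kappa>0$. If $\kappa=0$, then $G=a(E-1)>0$. $\square$

*Closed MFIs.* Suppose that $\kappa=0$ and that some, but not all, MFIs in $B_j$ are absent at $\mathbf r'$. For each absent MFI put $G_i=-\varphi(v)\ge0$. Identity (8) holds with the sums on its right side restricted to the remaining MFIs. The lemma, including strictness, follows for that restricted sum.

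## A.2 Computational Scheme

Assume that $X\ne\emptyset$. Then $T_i\le U|V_i|$, so $x^\circ_{j,i}=T_i/|V_i|$ defines a point of $X$. On $(0,U]$ we have $f'(x)\ge\lambda/3$ and $xf'(x)\le U+\lambda$. Consequently, at every positive $\mathbf x\in X$,
$$\lambda y_j/3\le S_j\le n(U+\lambda),\qquad F(\mathbf x)>0,\qquad F(\mathbf x)\cdot\mathbf x\le W. \tag{9}$$

The following estimate is a quantitative form of the argument of [13].

**Lemma A.1.** *Let $\mu=\lambda d_{\min}/(4nU(U+\lambda))$. For positive $\mathbf x,\mathbf x'\in X$,*
$$\big(F(\mathbf x)-F(\mathbf x')\big)\cdot(\mathbf x-\mathbf x')\le-\mu\|\mathbf x-\mathbf x'\|^2.$$

*Proof.* Fix a village and a direction $\mathbf h$. Put $a=\sum_if'(x_i)h_i$, $b=\sum_ih_i$, and $q=\sum_ih_i^2/x_i$. The derivative of $S$ along $\mathbf h$ is $a-\lambda b$. The village's block of $F$ therefore satisfies
$$\mathbf h\cdot DF\,\mathbf h=-\frac d{S^2}\big(\lambda Sq+a^2-\lambda ab\big).$$
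By Cauchy–Schwarz and (9),
$$a^2-\lambda ab\ge-\lambda^2b^2/4\ge-\lambda^2yq/4\ge-\tfrac34\lambda Sq.$$
So $\mathbf h\cdot DF\,\mathbf h\le-d\lambda q/(4S)\le-\mu\|\mathbf h\|^2$. Sum over the villages and integrate along the segment from $\mathbf x'$ to $\mathbf x$. $\square$

For $0<\xi\le1/2$, let $X_\xi=(1-\xi)X+\xi\mathbf x^\circ$. For $\mathbf x\in X_\xi$, define
$$\operatorname{gap}(\mathbf x)=\max_{\mathbf z\in X_\xi}F(\mathbf x)\cdot(\mathbf z-\mathbf x).$$
Brouwer's theorem, applied to the projection of $\mathbf x+F(\mathbf x)$ onto $X_\xi$, gives a point $\mathbf x^\xi$ with gap zero.

*Proof of Lemma 4.2.* Since $\mathbf x^\circ\in X_\xi$, we have $F(\mathbf x^\xi)\cdot\mathbf x^\circ\le W$. Hence $F_{j,i}(\mathbf x^\xi)\le mW/T_{\min}$. Together with (9), this bounds $f'(x^\xi_{j,i})$ above independently of $\xi$. The coordinates of $\mathbf x^\xi$ therefore stay away from zero. Any limit point as $\xi\to0$ is a positive solution $\hat{\mathbf x}$, and Lemma A.1 makes it unique.

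A small-loan equilibrium has $\mathbf x^*\in X$ and $F_{j,i}(\mathbf x^*)=r_i^*$. So $F(\mathbf x^*)\cdot(\mathbf z-\mathbf x^*)=0$ on $X$, and $\mathbf x^*=\hat{\mathbf x}$.

Conversely, suppose that $\max\hat x_{j,i}\le K\exp(-\tau^*)$. If $|V_i|\ge2$, every $\hat x_{j,i}$ lies strictly between $0$ and $U$. For $U=T_{\max}$ this follows from positivity, and for the other choice of $U$ it follows from $\tau^*>2/5$. Small transfers between villages of $V_i$ are thus feasible in both directions, so $F_{j,i}(\hat{\mathbf x})$ has the same value for all $j\in V_i$. Call this value $r_i$, also when $|V_i|=1$. Then $(\hat{\mathbf x},\mathbf r)$ is a small-loan equilibrium. $\square$

*Proof of Theorem 4.3.* There are three steps.

*Step 1: A small gap suffices.* Suppose that $\mathbf x\in X_\xi$ has gap at most $\xi$. Test with $\mathbf z=(1-\xi)\hat{\mathbf x}+\xi\mathbf x^\circ$. Since $F>0$, we obtain $(1-\xi)F(\mathbf x)\cdot\hat{\mathbf x}\le F(\mathbf x)\cdot\mathbf x+\xi$. Lemma A.1, the definition of $\hat{\mathbf x}$, and (9) now give
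$$\mu\|\mathbf x-\hat{\mathbf x}\|^2\le F(\mathbf x)\cdot(\hat{\mathbf x}-\mathbf x)\le2\xi(1+W).$$
For a target accuracy $\delta$, take $\xi=\min\{1/2,\ \mu\delta^2/(2+2W)\}$.

*Step 2: Finding a point of small gap.* On $X_\xi$, all coordinates are at least $\xi T_{\min}/m$. By (9), we can therefore compute a number $\Lambda$ of polynomial bit length that bounds both $\|F\|$ and the Lipschitz constant of the gap. Let $D=mnU$, which bounds the diameter of $X$.

Run the central-cut ellipsoid method [8] in the affine hull of the rational polytope $X_\xi$. (If $X_\xi$ is a single point, return it.) At a center outside $X_\xi$, cut with a violated constraint. At a center $\mathbf x\in X_\xi$, estimate the gap within $\xi/4$ by linear programming, and stop if the estimate is at most $3\xi/4$.

If the method does not stop, the gap exceeds $\xi/2$, so $\|\mathbf x-\mathbf x^\xi\|\ge\xi/(2\Lambda)$. Lemma A.1 then gives
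$$F(\mathbf x)\cdot(\mathbf x^\xi-\mathbf x)\ge\gamma:=\mu\xi^2/(4\Lambda^2).$$
Compute a rational $\tilde F$ within $\gamma/(4D)$ of $F(\mathbf x)$, and keep the halfspace $\tilde F\cdot(\mathbf z-\mathbf x)\ge0$. Every cut retains the fixed set
$$\mathbf x^\xi+\zeta(X_\xi-\mathbf x^\xi),\qquad\zeta=\min\{1,\gamma/(2\Lambda D)\}.$$
This set has relative volume at least $2^{-\mathrm{poly}}$. The method therefore stops after polynomially many steps, at a point of gap at most $\xi$.

*Step 3: Recovering the rates.* Suppose that $\hat{\mathbf x}=\mathbf x^*$ and $\|\mathbf x-\mathbf x^*\|\le\delta\le\min\{1,T_{\min}/(2m)\}$. For each $i$, choose $j$ with $x_{j,i}\ge T_i/m$ and output a rational approximation of $F_{j,i}(\mathbf x)$.

Both $x_{j,i}$ and $x_{j,i}^*$ are at least $T_i/(2m)$. So $S_j\ge\lambda T_i/(6m)$ at both points, and the two values of $f'$ differ by at most $2m\lambda\delta/T_i$. The function $xf'(x)$ is $\frac12$-Hölder on $[0,U]$, with a constant of polynomial bit length. Hence $|F_{j,i}(\mathbf x)-r_i^*|\le2^{p}\sqrt\delta$, where $p$ is polynomial in the input size alone. It suffices to take $\delta\le(2^{-p}\epsilon/2)^2$. $\square$

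## A.3 Tightness of the Threshold

*Proof of Theorem 5.1.* Measure loans, supplies and endowments in units of $K$, so that (2) reads $x_i=\exp(-\beta\rho_i)$. Put $\theta=\exp(-\tau)$. By (3), the assumption $\tau<\tau^*$ gives
$$(1/\sqrt\tau-1)^2>1-\theta. \tag{10}$$

We specify a village by its MFIs, its revenue rate, and its multiplier $\beta>0$ at a rate vector $\mathbf r$ where its net costs are positive. Its endowment is then defined as $d=\sum_i\rho_i\exp(-\beta\rho_i)>0$. By Property 3.2, it demands $x_i=\exp(-t_i)$ at $\mathbf r$, where $t_i=\beta\rho_i$.

Suppose that the rates change by a fixed vector $\Delta$. The new demand depends only on $\mathbf t$ and $\beta\Delta$. The implicit function theorem, applied to the tight budget, gives
$$x_i'-x_i=-\beta x_i(\Delta_i-t_i\nu)+O(\beta^2),\qquad\nu=\frac{\sum_kx_k(t_k-1)\Delta_k}{\sum_kx_kt_k^2}, \tag{11}$$
as $\beta\to0$, uniformly for $\mathbf t$ in a compact subset of the positive orthant.

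*Step 1: Rates and village types.* There are three groups of MFIs, with a common rate within each group. The parameters below are fixed in Step 3. The two rate vectors $\mathbf r$ and $\mathbf r'=\mathbf r+\Delta$ are given by the following table.

| Group | Rate in $\mathbf r$ | Change $\Delta$ |
|---|---|---|
| 1 | $Q-H(L-\tau)$ | $1$ |
| 2 | $Q+(M-\tau)/H$ | $b$ |
| 3 | $Q$ | $-\sigma$ |

There are three types of village.

| Type | MFIs | $e_j-1$ | $\beta$ | $\mathbf t$ |
|---|---|---|---|---|
| I | one in group 1, $k$ in group 3 | $Q-HL$ | $1/H$ | $(\tau,L)$ |
| II | $n_2$ in group 2, $n_3$ in group 3 | $Q-\tau/H$ | $H$ | $(M,\tau)$ |
| III | one in group 1, one in group 2 | $0$ | $M/Q$ | tends to $(M,M)$ as $Q\to\infty$ |

Let $\delta^{\mathrm I}_g$ be the change, from $\mathbf r$ to $\mathbf r'$, in one type I village's total demand for group $g$. Define $\delta^{\mathrm{II}}_g$ and $\delta^{\mathrm{III}}_g$ in the same way. The changes for types I and II do not depend on $Q$.

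*Step 2: The response of each type.*

For type I, put
$$z=(1/\sqrt\tau-1)/\tau,\qquad\sigma=Lz,\qquad k=\lceil L^{-3/2}\exp(L)\rceil,\qquad\chi=k\exp(-L).$$
By (11), as $H\to\infty$ we have $H\delta_1^{\mathrm I}\to-A_1$ and $H\delta_3^{\mathrm I}\to-A_3$, where
$$A_1=\theta(1-\tau\nu),\qquad A_3=-\chi(\sigma+L\nu),\qquad\nu=\frac{\theta(\tau-1)-\chi(L-1)\sigma}{\theta\tau^2+\chi L^2}.$$
The formula for $\nu$ is equivalent to $\tau A_1+LA_3=\theta-\chi\sigma$. As $L\to\infty$, we have $\chi L\to0$ and $\chi L^2\to\infty$. Hence $\nu\to-z$, $A_1\to\theta/\sqrt\tau$, and $LA_3\to\theta(1-\sqrt\tau)$. So for large $L$, both $A_1$ and $A_3$ are positive, and
$$\sigma A_3/A_1\to(1/\sqrt\tau-1)^2. \tag{12}$$

For type II, suppose that $n_3\sigma>n_2b$. At $\mathbf r'$, the bundle with every loan equal to 1 costs
$$n_2(b+M/H)+n_3(\tau/H-\sigma),$$
which is negative for large $H$. This bundle is then the village's best response, and
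$$\delta_2^{\mathrm{II}}=n_2(1-\exp(-M)),\qquad\delta_3^{\mathrm{II}}=n_3(1-\theta).$$

For type III, suppose that $b>1$ and put $\omega=(1-1/M)(1+b)/2$. For large $M$ we have $1<\omega<b$. By (11), $\delta_1^{\mathrm{III}}>0>\delta_2^{\mathrm{III}}$ for large $Q$, and
$$\delta_1^{\mathrm{III}}/|\delta_2^{\mathrm{III}}|\to(\omega-1)/(b-\omega)\qquad(Q\to\infty).$$
This limit tends to 1 as $M\to\infty$.

*Step 3: Choosing the parameters.* By (10) and (12), we can fix $L>\tau$ and then $b>1$ so that $A_1,A_3>0$ and $\sigma A_3/A_1>b^2(1-\theta)$. Choose positive integers $n_2,n_3$ with $b<\sigma n_3/n_2<b^2$. Next fix $M>\tau$ so large that $1<\omega<b$ and
$$\frac{A_3}{A_1}\cdot\frac{\omega-1}{b-\omega}\cdot\frac{n_2(1-\exp(-M))}{n_3(1-\theta)}>1.$$
Finally take $H$, and then $Q$, sufficiently large. All rates are then positive, all $e_j\ge1$, and all loans at $\mathbf r$ are at most $\theta$. The signs found in Step 2 hold, and
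$$\frac{|\delta_3^{\mathrm I}|}{|\delta_1^{\mathrm I}|}\cdot\frac{\delta_1^{\mathrm{III}}}{|\delta_2^{\mathrm{III}}|}\cdot\frac{\delta_2^{\mathrm{II}}}{\delta_3^{\mathrm{II}}}>1.$$
Hence there are positive integers $w_{\mathrm I},w_{\mathrm{II}},w_{\mathrm{III}}$ with
$$w_{\mathrm{III}}\delta_1^{\mathrm{III}}>w_{\mathrm I}|\delta_1^{\mathrm I}|,\qquad w_{\mathrm{II}}\delta_2^{\mathrm{II}}>w_{\mathrm{III}}|\delta_2^{\mathrm{III}}|,\qquad w_{\mathrm I}|\delta_3^{\mathrm I}|>w_{\mathrm{II}}\delta_3^{\mathrm{II}}. \tag{13}$$
To obtain them, choose rational weights that barely satisfy the first two inequalities, and clear denominators.

*Step 4: Assembling the network.* Give each group $N=\max\{k,n_2,n_3\}$ MFIs, indexed modulo $N$. A *batch* of a given type consists of $N$ villages. The $l$-th village is joined, in each relevant group, to the required number of consecutive MFIs starting at $l$. By symmetry, a batch changes the demand at each MFI of group $g$ by exactly that type's $\delta_g$.

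Include $w_{\mathrm I}$, $w_{\mathrm{II}}$ and $w_{\mathrm{III}}$ batches of the three types, and let $c_i$ be the resulting change in demand at MFI $i$. By (13), $c_i$ is positive in groups 1 and 2 and negative in group 3. It thus has the sign of $r_i'-r_i$, and
$$D_i:=\frac{c_i}{1/r_i-1/r_i'}>0.$$

For each $i$, add $N_i$ villages served only by MFI $i$, each with $e_j=1$ and $d_j=D_i/N_i$. For large $N_i$, each of them borrows less than $\theta$ at both rate vectors. Together they borrow $D_i/r_i$ at $\mathbf r$ and $D_i/r_i'$ at $\mathbf r'$, so their change in demand is $-c_i$.

Total demand at each MFI is now the same at $\mathbf r$ and at $\mathbf r'$. Define $T_i$ to be this common value. Both rate vectors are positive and clear all markets, so both give equilibria. At $\mathbf r$, every loan is at most $\theta$ in units of $K$. $\square$
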